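# Weighted energy-dissipation functionals beyond λ-convexity, with an application to planar polyconvex gradient flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient flows in Hilbert spaces whose energies are nonconvex at top order. We assume that the energy space is compactly embedded, that adding a quadratic form makes the energy convex and elliptically regular, and that a stationary a priori inequality holds along the way. Then minimizers of the weighted energy-dissipation functionals converge, up to subsequences, to solutions with maximal regularity. We verify the assumptions, under periodic boundary conditions, for the planar polyconvex densities $\frac\mu2|F|^2+h(\det F)$. Here $\mu>0$ is arbitrary and $h\in C^2(\mathbb R)$ is convex and Lipschitz, with $dh''(d)\to0$ as $|d|\to\infty$. This gives global strong solutions, for all data of finite energy, to parabolic systems that need not be quasimonotone.

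*Key words and phrases.* Variational principle, gradient flow, polyconvexity, causal limit.

## 1. Introduction

Let $V\subset H$ be real separable Hilbert spaces with norms $\|\cdot\|$ and $|\cdot|$, the embedding being dense and compact. Given $\phi\in C^1(V)$, $u_0\in V$, and $f\in L^2(0,T;H)$, we consider the gradient flow
$$u'+\mathrm D\phi(u)=f\quad\text{a.e. in }(0,T),\qquad u(0)=u_0. \tag{1.1}$$
Set $\phi=\infty$ on $H\setminus V$. The *weighted energy-dissipation* (WED) functionals of Mielke & Ortiz [MO08] are
$$I_\varepsilon(v)=\int_0^T \mathrm e^{-t/\varepsilon}\Big(\frac12|v'|^2+\frac1\varepsilon\big(\phi(v)-(f,v)\big)\Big)\,\mathrm dt, \tag{1.2}$$
to be minimized over $K(u_0)=\{v\in H^1(0,T;H):v(0)=u_0\}$. Mielke & Stefanelli [MS11] proved that the minimizers converge to the solution of (1.1) in the *causal limit* $\varepsilon\to0$, provided that $\phi$ is λ-convex in $H$.

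The method was designed to describe evolving microstructure: one first relaxes $I_\varepsilon$ and then lets $\varepsilon\to0$. For scalar problems, such as those of Conti & Ortiz [CO08], the relaxed energy is convex and [MS11] applies. For vector-valued problems, the relaxation of $\int W(\nabla u)$ has a density that is only quasiconvex. This gives minimizers for fixed $\varepsilon$, but no evident control of the oscillations of $\nabla u_\varepsilon$ as $\varepsilon\to0$. Even for polyconvex $W$, there is no general existence theory for weak solutions of (1.1).

We give a condition that replaces λ-convexity and can be checked for energies of this kind. Let $A:V\to V^*$ be the Riesz map, $D(A)=\{u\in V:Au\in H\}$, and $\phi_s=\phi+\frac s2\|\cdot\|^2$. Suppose that $\phi_\Lambda$ is uniformly convex for some $\Lambda>0$. The condition is the a priori inequality
$$\beta|Au|\le|\mathrm D\phi(u)+sAu|\qquad\text{for }0\le s\le\Lambda. \tag{1.3}$$
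It is required only for those $u$ that are already known to lie in $D(A)$. The precise assumptions (H1)–(H3) are in Subsection 2.2.

**Theorem 1.1 (Causal limit).** *Assume (H1)–(H3). Then $I_\varepsilon$ has a minimizer in $K(u_0)$ for every $\varepsilon>0$. Every sequence of minimizers with $\varepsilon\to0$ has a subsequence converging strongly in $H^1(0,T;H)\cap L^2(0,T;V)$. Its limit $u$ belongs to $L^2(0,T;D(A))$, solves (1.1), and satisfies*
$$\phi(u(t))+\int_0^t|u'|^2=\phi(u_0)+\int_0^t(f,u')\qquad\text{for all }t\in[0,T]. \tag{1.4}$$

Weak lower semicontinuity of $\phi$ is not assumed. It follows from (H1)–(H3).

The main application is to planar compressible neo-Hookean, or Hadamard, energies with quadratic growth. Let $\mathbb T^n=\mathbb R^n/(2\pi\mathbb Z)^n$.

**Theorem 1.2 (Planar polyconvex flows).** *Let $W(F)=\frac\mu2|F|^2+h(\det F)$ on $\mathbb R^{2\times2}$, where $\mu>0$ and*
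$$h\in C^2(\mathbb R)\text{ is convex},\qquad h'\text{ is bounded},\qquad \lim_{|d|\to\infty}d\,h''(d)=0. \tag{1.5}$$
*For all $F_0\in\mathbb R^{2\times2}$, $u_0\in H^1(\mathbb T^2;\mathbb R^2)$, $T>0$, and $f\in L^2(\mathbb T^2\times(0,T);\mathbb R^2)$, the system*
$$u_t-\operatorname{div}\mathrm DW(F_0+\nabla u)=f,\qquad u(0)=u_0, \tag{1.6}$$
*has a solution in $H^1(0,T;L^2)\cap L^2(0,T;H^2)$ satisfying the energy identity. Up to subsequences, WED minimizers converge to such a solution strongly in $H^1(\mathbb T^2\times(0,T))$.*

There is no smallness condition on the data or on $h/\mu$. For example, $h(d)=\kappa\sqrt{1+(d-1)^2}$ is allowed for every $\kappa>0$. If $h$ is not affine and $\mu$ is small, then $\mathrm DW$ is not quasimonotone (Subsection 6.3). We do not prove uniqueness, and we do not treat superlinear $h$ or $h$ that blows up at $d=0$.

The proofs rest on three steps.

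1. Under (1.3), the gradient flow of $\phi_s$ also decreases $\phi_r$ for $r$ close to $s$. This transfers lower semicontinuity, regularity, and solvability from $s$ to $r$, and hence from $\Lambda$ to $0$ (Section 3).
2. The resulting flow provides competitors for $I_\varepsilon$. They show that $u_\varepsilon$ lies within $O(\sqrt\varepsilon)$, in $L^2(0,T;V)$, of a bounded subset of $L^2(0,T;D(A))$ (Section 4).
3. For Hadamard energies, (1.3) follows from a Bernstein-type identity with bounded weights (Section 6).

Let us place these results among earlier ones. Nonconvex WED functionals were studied by Akagi & Stefanelli [AS16], in the setting of differences of subdifferentials developed by Ôtani [Ota82]. For the splitting $\phi=\phi_\Lambda-\frac\Lambda2\|\cdot\|^2$, the domination condition of that theory essentially keeps $\mathrm D\phi(u)$ away from the ball with center $-\Lambda Au$ and radius $\Lambda|Au|$. Condition (1.3) keeps it away only from the segment $[-\Lambda Au,0]$. The metric theory is developed in [RSSS19, GQ26]. To obtain a differential equation from it, one still has to identify the relaxed slope.

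For (1.6), weak solutions are known under monotonicity or quasimonotonicity assumptions [Hun01] and under integral convexity [BDDMS20]. Energies depending only on the determinant were treated by Evans, Savin, & Gangbo [ESG05]. For general strongly quasiconvex energies, Young-measure solutions are constructed in [GF26]. Convex integration yields irregular solutions for specially built quasiconvex and polyconvex densities [MRS05, GKY26], and strongly polyconvex functionals can have singular minimizers in the plane [GT26]. To our knowledge, Theorem 1.2 is the first result giving strong solutions for all finite-energy data in a class of strongly polyconvex flows that are not quasimonotone.

Several tools are borrowed. Step 1 uses the flow interchange idea of Matthes, McCann, & Savaré [MMS09] inside a continuity method. Step 2 uses time reparametrizations as in Serra & Tilli [ST12], and a Caccioppoli argument modeled on Evans [Eva86]. The weight in Step 3 is a function of the quantity for which Bauman, Owen, & Phillips [BOP91] found a maximum principle on classical unforced equilibria.

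## 2. Preliminaries

**2.1. Function spaces.** We identify $H$ with its dual. For $u\in D(A)$ we have $\|u\|^2\le|Au||u|$, and hence $|u|+\|u\|\le c|Au|$. The space
$$\mathcal X_T=H^1(0,T;H)\cap L^2(0,T;D(A))$$
embeds continuously in $C([0,T];V)$ [LM72] and compactly in $L^2(0,T;V)$ [Sim87].

**2.2. General assumptions.** We normalize $\phi(0)=0$ and set $\mathcal D=\{u\in D(A):\mathrm D\phi(u)\in H\}$. In Sections 2–5 we assume the following.

- **(H1)** $\phi\in C^1(V)$ and $\|\mathrm D\phi(u)\|_{V^*}\le c(1+\|u\|)$.
- **(H2)** There are $\Lambda>\Lambda_0\ge0$ such that $\phi_{\Lambda_0}$ is convex and $\mathrm D\phi_\Lambda(u)\in H$ implies $u\in D(A)$.
- **(H3)** There is $\beta>0$ such that (1.3) holds for all $u\in\mathcal D$.

By (H1), the map $u\mapsto\mathrm D\phi(u)$ is continuous from $L^2(0,T;V)$ to $L^2(0,T;V^*)$. By (H2), for $0\le\zeta\le1$,
$$\phi((1-\zeta)u+\zeta v)\le(1-\zeta)\phi(u)+\zeta\phi(v)+\tfrac\Lambda2\zeta(1-\zeta)\|u-v\|^2. \tag{2.1}$$

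**2.3. Strong solutions.** A *strong solution for $\phi_s$* is a function $u\in\mathcal X_T$ with $u'+\mathrm D\phi_s(u)=f$ almost everywhere. Such a function satisfies $u(t)\in\mathcal D$ for almost every $t$.

We use two facts about a proper, convex, lower semicontinuous functional $\psi$ on $H$ [Bre73, Thm. 3.6, Lemma 3.3].

- If $\psi(u_0)<\infty$ and $f\in L^2(0,T;H)$, then $u'+\partial\psi(u)\ni f$, $u(0)=u_0$, has a solution in $H^1(0,T;H)$.
- If $u\in H^1(0,T;H)$, $\xi\in L^2(0,T;H)$, and $\xi\in\partial\psi(u)$ almost everywhere, then $\psi\circ u$ is absolutely continuous with derivative $(\xi,u')$.

Both apply to $\phi_\Lambda$ and to $\frac12\|\cdot\|^2$, which are convex, continuous, and coercive on $V$. Their subdifferentials in $H$ are their differentials, whenever these lie in $H$. Taking linear combinations, every strong solution satisfies
$$\frac{\mathrm d}{\mathrm dt}\phi_r(u)=(\mathrm D\phi_r(u),u')\qquad\text{for every }r\in\mathbb R. \tag{2.2}$$
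In particular, strong solutions of (1.1) satisfy (1.4).

**2.4. A measure of roughness.** For $\tau>0$ let $J_\tau=(\mathrm{id}+\tau A)^{-1}$, and define on $V$ the nonnegative quadratic form
$$R_\tau(u)=\|u-J_\tau u\|^2+\tau|AJ_\tau u|^2=\|u\|^2-(AJ_\tau u,u).$$
Both expressions have spectral symbol $\tau a^2/(1+\tau a)$. Therefore
$$R_\tau(u)\le\|u\|^2\le R_\tau(u)+\frac{|u|^2}\tau,\qquad R_\tau(u)\le\tau|Au|^2\ \text{ if }u\in D(A). \tag{2.3}$$
For $v\in\mathcal X_T$ we also have
$$\Big|\frac{\mathrm d}{\mathrm dt}R_\tau(v)\Big|=2\big|((\mathrm{id}-J_\tau)Av,v')\big|\le2|Av||v'|. \tag{2.4}$$

## 3. Existence by continuation

Call $s\in[0,\Lambda]$ *admissible* if $\phi_s$ is bounded below and a strong solution for $\phi_s$ exists for all $T>0$, $u_0\in V$, and $f\in L^2(0,T;H)$.

**Theorem 3.1 (Existence).** *Every $s\in[0,\Lambda]$ is admissible. Moreover, $\phi$ is sequentially weakly lower semicontinuous on $V$, and*
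$$\phi(u)\ge\tfrac\beta2\|u\|^2\qquad\text{for all }u\in V. \tag{3.1}$$

**3.1. One flow decreases all nearby energies.** Let $s$ be admissible and $u\in V$. By concatenation there is a strong solution $v$ for $\phi_s$ on $[0,\infty)$ with $f=0$ and $v(0)=u$. We call it an *$s$-flow from $u$* and write $\delta(t)=\int_0^t|v'|^2$. By (H3) and the Cauchy–Schwarz inequality,
$$\beta|Av|\le|v'|\ \text{ a.e.},\qquad |v(t)-u|^2\le t\,\delta(t). \tag{3.2}$$
By (2.2), the derivative of $\phi_r(v)$ is $-|v'|^2+(r-s)(Av,v')$. Hence
$$\phi_r(v(t))+\Big(1-\frac{|r-s|}\beta\Big)\delta(t)\le\phi_r(u)\qquad\text{for all }r\in\mathbb R. \tag{3.3}$$

**Lemma 3.2 (Transfer).** *Let $s$ be admissible and $|r-s|\le\beta/2$. Then:*

1. *$\phi_r(u)\ge\frac12(\beta+r-s)\|u\|^2$ for all $u\in V$.*
2. *$\phi_r$ is sequentially weakly lower semicontinuous on $V$.*
3. *For $w\in H$ and $\tau>0$, every minimizer of $\phi_r+\frac1{2\tau}|\cdot-w|^2$ belongs to $\mathcal D$.*

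*Proof.* (1) Let $v$ be an $s$-flow from $u$. Since $\phi_s$ is bounded below, $\delta$ is bounded. By (3.2), there are $t_j\to\infty$ with $v(t_j)\to0$ in $V$. Using (3.3) with $s-\beta$ in place of $r$, we get
$$\phi_{s-\beta}(u)\ge\lim_j\phi_{s-\beta}(v(t_j))=0,$$
which is the assertion.

(2) Let $u_k\rightharpoonup u$ in $V$. We may assume that $\phi_r(u_k)$ converges. Let $v_k$ be an $s$-flow from $u_k$. The values $\phi_s(u_k)$ are bounded by (H1), so $(v_k)$ is bounded in $\mathcal X_1$. Along a subsequence, $v_k\rightharpoonup v$ in $\mathcal X_1$ and $v_k(t)\to v(t)$ in $V$ for almost every $t$. For such $t$, (3.3) gives
$$\lim_k\phi_r(u_k)\ge\phi_r(v(t)).$$
Since $v\in C([0,1];V)$ and $v(0)=u$, we conclude by letting $t\to0$.

(3) Let $u$ be a minimizer and $v$ an $s$-flow from $u$. For $t\le1$, (3.3), minimality, and (3.2) give
$$\tfrac12\delta(t)\le\phi_r(u)-\phi_r(v(t))\le\frac{|v(t)-w|^2-|u-w|^2}{2\tau}\le c|v(t)-u|\le c\sqrt{t\,\delta(t)},$$
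with $c$ independent of $t$. Thus $\beta^2\int_0^t|Av|^2\le\delta(t)\le4c^2t$. It follows that $Av(t_j)$ is bounded in $H$ along some sequence $t_j\to0$, so $u\in D(A)$. Finally, $\mathrm D\phi_r(u)=(w-u)/\tau\in H$. ∎

**3.2. Time-discretization.**

**Lemma 3.3 (Continuation step).** *If $s$ is admissible, $r\in[0,\Lambda]$, and $|r-s|\le\beta/2$, then $r$ is admissible.*

*Proof.* By Lemma 3.2, $\phi_r\ge\frac\beta4\|\cdot\|^2$. Let $\tau=T/n$, let $f^i$ be the mean of $f$ over $((i-1)\tau,i\tau)$, and set $u^0=u_0$. By the same lemma, we can choose successively
$$u^i\in\operatorname*{Arg\,min}_{u\in V}\Big(\frac{|u-u^{i-1}|^2}{2\tau}+\phi_r(u)-(f^i,u)\Big),$$
and $u^i\in\mathcal D$ for $i\ge1$. With $w^i=(u^i-u^{i-1})/\tau$, we have
$$w^i+\mathrm D\phi_r(u^i)=f^i,\qquad \tfrac\tau4|w^i|^2+\phi_r(u^i)\le\phi_r(u^{i-1})+\tau|f^i|^2.$$
The inequality follows by comparison with $u^{i-1}$. Since $u^i\in\mathcal D$, (H3) applies and gives $\beta|Au^i|\le|f^i-w^i|$.

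The piecewise affine interpolants are therefore bounded in $H^1(0,T;H)\cap L^\infty(0,T;V)$, and the piecewise constant interpolants $\bar u_\tau$ are bounded in $L^2(0,T;D(A))$. Along a subsequence, both converge uniformly in $H$ to some $u\in\mathcal X_T$ with $u(0)=u_0$. From
$$\|\bar u_\tau-u\|^2\le|A(\bar u_\tau-u)|\,|\bar u_\tau-u|$$
we get $\bar u_\tau\to u$ in $L^2(0,T;V)$. We can thus pass to the limit in the discrete equation. ∎

**3.3. Proof of Theorem 3.1.** By Subsection 2.3, the flow of $\phi_\Lambda$ has a solution $u\in H^1(0,T;H)$. By (H2), $u(t)\in\mathcal D$ almost everywhere, and by (H3), $u\in\mathcal X_T$. Hence $\Lambda$ is admissible. Finitely many applications of Lemma 3.3 cover $[0,\Lambda]$. The remaining assertions are Lemma 3.2 with $r=s=0$. ∎

## 4. Proof of Theorem 1.1

Write $\rho(t)=\mathrm e^{-t/\varepsilon}$. Constants $c$ are independent of $\varepsilon$.

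**4.1. Minimizers and the Euler equation.** By Theorem 3.1, $\phi$ is nonnegative and sequentially weakly lower semicontinuous on $H$. A minimizing sequence for $I_\varepsilon$ is bounded in $H^1(0,T;H)$, so a subsequence converges weakly in that space, and weakly in $H$ at every time. Fatou's lemma gives a minimizer $u_\varepsilon$. It belongs to $L^2(0,T;V)$ by (3.1).

Variations in the direction $\psi/\rho$, with $\psi\in C_c^\infty(0,T;V)$, give
$$\int_0^T\Big(\varepsilon(u_\varepsilon',\psi')+(u_\varepsilon'-f,\psi)+\langle\mathrm D\phi(u_\varepsilon),\psi\rangle\Big)=0. \tag{4.1}$$

**Lemma 4.1 (Energy inequality).** *Every minimizer satisfies*
$$\phi(u_\varepsilon(T))+\int_0^T|u_\varepsilon'|^2\le\phi(u_0)+\int_0^T(f,u_\varepsilon'). \tag{4.2}$$
*Moreover, for $\varepsilon\le T$,*
$$\int_0^T|u_\varepsilon'|^2\le c,\qquad\int_0^\varepsilon\|u_\varepsilon\|^2\le c\varepsilon. \tag{4.3}$$

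*Proof.* Write $u=u_\varepsilon$ and extend it by $u_0$ to negative times. For small $\alpha>0$, define $\chi(t)<t$ by $\rho(\chi(t))=\rho(t)+\alpha$. Then $\tilde u=u\circ\chi\in K(u_0)$ and $\rho(\chi)\chi'=\rho$. Changing variables, we find
$$0\le I_\varepsilon(\tilde u)-I_\varepsilon(u)\le\int_0^T\frac{(\rho-\alpha)^2-\rho^2}{2\rho}|u'|^2+\alpha\phi(u_0)-\frac1\varepsilon\int_{\chi(T)}^T\rho\,\phi(u)+\frac1\varepsilon\int_0^T\rho\,(f,u-\tilde u).$$
Here $\varepsilon^{-1}\int_{\chi(T)}^T\rho=\alpha$. Also $t-\chi(t)=\varepsilon\log(1+\alpha/\rho(t))$, so $(u-\tilde u)/\alpha\to\varepsilon u'/\rho$ in $L^2(0,T;H)$ as $\alpha\to0$. Divide by $\alpha$, let $\alpha\to0$, and use the lower semicontinuity of $\phi\circ u$ at $T$. This proves (4.2), and with it the first bound in (4.3).

In particular, $|u(t)-u_0|\le c\sqrt t$. Comparison with the constant curve $u_0$ then gives
$$\int_0^T\rho\,\phi(u)\le\varepsilon\phi(u_0)+c\int_0^T\rho\sqrt t\,|f|\le c\varepsilon.$$
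The second bound follows from (3.1). ∎

**4.2. Key estimate.** We do not know whether $u_\varepsilon$ takes values in $D(A)$, so (H3) cannot be applied to it. Instead, we show that the roughness of any state can be converted into a decrease of energy.

**Lemma 4.2 (Descent).** *Let $c_1=\beta^{-2}+2\beta^{-1}$. For all $w\in V$ and $\tau>0$ there is $v\in V$ such that $\delta=\phi(w)-\phi(v)$ satisfies*
$$|v-w|^2\le\tau\delta,\qquad R_\tau(w)\le c_1\delta,\qquad R_\tau(v)\le c_1\delta.$$

*Proof.* Let $y$ be a $0$-flow from $w$ and set $v=y(\tau)$, so that $\delta=\int_0^\tau|y'|^2$. The first inequality is (3.2). By (2.3) and (3.2), the mean of $R_\tau(y)$ over $[0,\tau]$ is at most $\beta^{-2}\delta$. By (2.4), its oscillation is at most $2\beta^{-1}\delta$. ∎

**Lemma 4.3 (Key estimate).** *There is $\eta>0$, depending only on $\beta$ and $\Lambda$, such that for $\varepsilon\le T$ every minimizer satisfies*
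$$\int_0^TR_\tau(u_\varepsilon)\le c\varepsilon,\qquad\text{where }\tau=\eta^2\varepsilon.$$

*Proof.* Write $u=u_\varepsilon$ and $R=R_\tau$, and let $0<\eta\le1/4$. Until $\eta$ is fixed, constants depend only on $\beta$ and $\Lambda$. For $0<a<T-\varepsilon/2$, set
$$S_a=(a,a+\varepsilon)\cap(0,T),\qquad\zeta(t)=\min\Big\{1,\frac{\operatorname{dist}(t,\mathbb R\setminus(a,a+\varepsilon))}{\eta\varepsilon}\Big\},$$
$$B_a=\{t\in S_a:\zeta(t)<1\},\qquad M_a=\int_{S_a}\big(|u'|^2+|f|^2\big).$$
The set $B_a$ has measure at most $2\eta\varepsilon$. The weight $\varrho=\rho/\rho(a)$ lies in $[\mathrm e^{-1},1]$ on $S_a$, and $m=\int_{S_a}\varrho\zeta\ge\varepsilon/(4\mathrm e)$.

*The gain.* Let $G=\phi-R/(2c_1)$. Choose $t_0\in S_a$ with $u(t_0)\in V$ and
$$G(u(t_0))\le\frac1m\int_{S_a}\varrho\zeta\,G(u).$$
Apply Lemma 4.2 to $w=u(t_0)$ to obtain $v$ and $\delta$. Then $\phi(v)\le G(u(t_0))-\delta/2$, and hence
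$$\int_{S_a}\varrho\zeta\big(\phi(u)-\phi(v)\big)\ge\frac1{2c_1}\int_{S_a}\varrho\zeta R(u)+\frac{m\delta}2. \tag{4.4}$$

*The cost.* The curve $\tilde u=u+\zeta(v-u)$ belongs to $K(u_0)$. By minimality and (2.1), the left-hand side of (4.4) is at most
$$\frac\varepsilon2\int_{S_a}|\tilde u'|^2+\int_{S_a}|f||v-u|+\Lambda\int_{B_a}\|v-u\|^2.$$
Almost everywhere on $S_a$, Lemma 4.2 and (2.3) give
$$|v-u|^2\le2\tau\delta+2\varepsilon M_a,\qquad\|v-u\|^2\le2R(u)+c\delta+2\eta^{-2}M_a.$$
Since $\tilde u'=(1-\zeta)u'+\zeta'(v-u)$, the three terms satisfy
$$\begin{aligned}
\frac\varepsilon2\int_{S_a}|\tilde u'|^2&\le\varepsilon M_a+\frac4\eta(\tau\delta+\varepsilon M_a),\\
\int_{S_a}|f||v-u|&\le\tau\delta+2\varepsilon M_a,\\
\int_{B_a}\|v-u\|^2&\le2\int_{B_a}R(u)+c\eta\varepsilon\delta+\frac{4\varepsilon}\eta M_a.
\end{aligned}$$
The terms containing $\delta$ add up to at most $c\eta\varepsilon\delta$. For small $\eta$, they are absorbed by $m\delta/2$. Since $\zeta=1$ on $S_a\setminus B_a$, we obtain
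$$\int_{S_a}R(u)\le c_2\int_{B_a}R(u)+\frac{c_2\varepsilon}\eta M_a, \tag{4.5}$$
with $c_2$ independent of $\eta$.

*Absorption.* Integrate (4.5) with respect to $a$. For $t\in(\varepsilon,T)$, the set $\{a:t\in S_a\}$ has measure at least $\varepsilon/2$. For every $t$, it has measure at most $\varepsilon$, and $\{a:t\in B_a\}$ has measure at most $2\eta\varepsilon$. Fix $\eta$ so that also $\eta\le1/(8c_2)$. Using (4.3), we get
$$\int_\varepsilon^TR(u)\le\frac12\int_0^TR(u)+c\varepsilon.$$
These integrals are finite because $u\in L^2(0,T;V)$. Moreover, $\int_0^\varepsilon R(u)\le c\varepsilon$ by (2.3) and (4.3). The assertion follows. ∎

**4.3. The causal limit.** Let $w_\varepsilon=J_\tau u_\varepsilon$, with $\tau=\eta^2\varepsilon$. By Lemmas 4.1 and 4.3, $(w_\varepsilon)$ is bounded in $\mathcal X_T$ and
$$\|u_\varepsilon-w_\varepsilon\|_{L^2(0,T;V)}\le c\sqrt\varepsilon.$$
Along a subsequence, $u_\varepsilon$ therefore converges to some $u\in\mathcal X_T$, strongly in $L^2(0,T;V)$ and weakly in $H^1(0,T;H)$. Passing to the limit in (4.1), we see that $u$ is a strong solution of (1.1). Hence it satisfies (1.4). Finally, (4.2) and lower semicontinuity give
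$$\limsup_{\varepsilon\to0}\int_0^T|u_\varepsilon'|^2\le\phi(u_0)-\phi(u(T))+\int_0^T(f,u')=\int_0^T|u'|^2.$$
Thus the convergence in $H^1(0,T;H)$ is strong. ∎

## 5. Extensions and comments

**5.1. Necessity of (H3) for maximal regularity.** Let $s\in[0,\Lambda]$. Squaring the equation and using (2.2), (3.1), and (H3), we find that every strong solution for $\phi_s$ satisfies
$$\int_0^T\big(|u'|^2+\beta^2|Au|^2\big)\le2\phi_s(u_0)+\int_0^T|f|^2. \tag{5.1}$$
Conversely, each $u\in\mathcal D$ is a constant strong solution with $f=\mathrm D\phi_s(u)$. Dividing (5.1) by $T$ and letting $T\to\infty$ gives back (1.3). So, given (H1)–(H2), assumption (H3) is equivalent to (5.1) holding for all $s\in[0,\Lambda]$, all $T$, and all strong solutions.

**5.2. The implicit Euler scheme.** Take $r=s=0$ in the proof of Lemma 3.3. It shows that the minimizing movement scheme for (1.1) converges, up to subsequences, to a strong solution. The convergence is strong in $L^2(0,T;V)$, for any choice of incremental minimizers.

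**5.3. Long-time behavior.** For $u\in\mathcal D$, the convexity of $\phi_\Lambda$ and (H3) give
$$\phi(u)\le(\mathrm D\phi(u),u)+\tfrac\Lambda2\|u\|^2\le c|\mathrm D\phi(u)|^2.$$
By (2.2) and (3.1), every strong solution with $f=0$ tends to $0$ exponentially in $V$.

## 6. Applications

In this section $|\cdot|$ denotes Euclidean norms.

**6.1. Integral functionals.** Let $H$ and $V$ consist of the mean-zero maps in $L^2(\mathbb T^n;\mathbb R^N)$ and $H^1(\mathbb T^n;\mathbb R^N)$, with $\|u\|=\|\nabla u\|_{L^2}$. Then $A=-\Delta$ and $\|Au\|_{L^2}=\|\nabla^2u\|_{L^2}$. Consider
$$\phi(u)=\int_{\mathbb T^n}\big(W(F_0+\nabla u)-W(F_0)\big).$$

**Lemma 6.1.** *Suppose that $W\in C^1$, that $\mathrm DW$ has linear growth, and that $W+\frac{\Lambda_0}2|\cdot|^2$ is convex for some $\Lambda_0\ge0$. Then (H1)–(H2) hold with $\Lambda=\Lambda_0+1$.*

*Proof.* Only the implication in (H2) needs an argument. Let $\mathrm D\phi_\Lambda(u)=g\in H$, and denote translation by $\xi\in\mathbb R^n$ with a subscript. Uniform monotonicity gives
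$$\|u_\xi-u\|^2\le(g_\xi-g,u_\xi-u)\le|\xi|\,\|g\|_{L^2}\|u_\xi-u\|.$$
Hence $u\in H^2$. ∎

For such $W$, only (H3) remains to be checked. It persists if one adds to $W$ a $C^2$ function with uniformly small Hessian. If it holds for every $F_0$, then (3.1) shows that $W$ is quasiconvex.

Data with nonzero mean cause no difficulty, because the spatial mean $\bar u_\varepsilon$ decouples in (1.2). It satisfies $\bar u_\varepsilon'(t)=\varepsilon^{-1}\int_t^T\mathrm e^{(t-r)/\varepsilon}\bar f(r)\,\mathrm dr$, which converges to $\bar f$ in $L^2(0,T)$.

**6.2. Planar Hadamard materials.** For $u\in H^2(\mathbb T^2;\mathbb R^2)$ write
$$F=F_0+\nabla u,\qquad d=\det F,\qquad p=h'(d),\qquad k=h''(d).$$
If $h'$ and $h''$ are bounded, then $d,p\in W^{1,q}$ for $q<2$. Since $\operatorname{div}\operatorname{cof}F=0$, we have
$$g:=\operatorname{div}(F+p\operatorname{cof}F)=\Delta u+k(\operatorname{cof}F)\nabla d. \tag{6.1}$$

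**Proposition 6.2 (Second-order inequality).** *Let $h\in C^2(\mathbb R)$ be convex, with*
$$|h'|\le\kappa,\qquad(1+|d|)h''(d)\le L,\qquad|d|h''(d)\le1\ \text{ for }|d|>d_*.$$
*There is $C=C(\kappa,L,d_*)$ such that $\|\nabla^2u\|_{L^2}\le C\|g\|_{L^2}$ whenever $u\in H^2$ and $g\in L^2$.*

*Proof.* We construct a vector field whose divergence controls $|\nabla^2u|^2$ up to a multiple of $|g|^2$.

*Step 1: the vector field.* Define
$$X=\nabla\tfrac12|F|^2-F^\top\Delta u,\qquad Y=\nabla d-(\operatorname{cof}F)^\top\Delta u.$$
For smooth $u$, third derivatives cancel in their divergences:
$$\operatorname{div}X=Q:=|\nabla^2u|^2-|\Delta u|^2,\qquad\operatorname{div}Y=S:=2\sum_{j=1}^2\det\partial_jF.$$
Let $z=1+\frac12|F|^2+dh'(d)-h(d)+h(0)$. By convexity and $|h'|\le\kappa$,
$$1+\tfrac12|F|^2\le z\le1+(\tfrac12+\kappa)|F|^2. \tag{6.2}$$
From (6.1) and $F^\top\operatorname{cof}F=d\,\mathrm{id}$, we get
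$$\nabla z=X+F^\top g,\qquad\nabla p\cdot Y=k|\nabla d|^2+|\Delta u|^2-g\cdot\Delta u. \tag{6.3}$$

Fix, in this order,
$$\gamma=2L+(1+2\kappa)(1+L^2),\qquad\sigma=\frac1{2+2(4+\gamma)\kappa^2},\qquad z_*=1+\big(\tfrac12+\kappa\big)Ld_*^2\Big(1+\frac2\sigma\Big).$$
Choose a continuous function $\omega$ on $[1,\infty)$ with $0\le\omega(z)\le\gamma/z$, equal to $\gamma/z$ for $z\le z_*$ and to $0$ for $z\ge2z_*$. Set $\theta(z)=\exp\int_1^z\omega$, so that $1\le\theta\le(2z_*)^\gamma$. The vector field is
$$Z=\theta(z)(X+\sigma pY).$$
By (6.3), its formal divergence is $\theta\,\Xi$, where
$$\Xi=Q+\sigma pS+\sigma\big(k|\nabla d|^2+|\Delta u|^2-g\cdot\Delta u\big)+\omega\,(X+F^\top g)\cdot(X+\sigma pY).$$
We claim that, almost everywhere,
$$\Xi\ge\tfrac\sigma2|\nabla^2u|^2-(\gamma+3)|g|^2. \tag{6.4}$$

*Step 2: principal axes.* Fix a point. After rotations of the domain and the target, $F=\operatorname{diag}(\lambda_1,\lambda_2)$ there, with $\lambda_i\in\mathbb R$. For $(i,j)=(1,2)$ and $(2,1)$ put
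$$a_i=\partial_{ii}u^i,\quad b_i=\partial_{jj}u^i,\quad w_i=\partial_{ij}u^j,\qquad n_i=a_i^2+b_i^2+2w_i^2,\quad q_i=2w_i^2-2a_ib_i.$$
Then
$$|\nabla^2u|^2=\sum n_i,\qquad Q=\sum q_i,\qquad S=\sum2w_i(a_i-b_i),\qquad(\Delta u^i)^2=n_i-q_i,$$
and
$$\partial_id=\lambda_ja_i+\lambda_iw_i,\qquad g_i=a_i+b_i+k\lambda_j\partial_id,$$
$$X_i=\lambda_jw_i-\lambda_ib_i,\qquad Y_i=\lambda_iw_i-\lambda_jb_i.$$

We have $|Y|\le|F||\nabla^2u|$ and $\omega|F|^2\le2\gamma$. The elementary inequality $2(X+\xi)\cdot(X+\xi')\ge|X|^2-|\xi|^2-|\xi'|^2$ therefore bounds the last term of $\Xi$ from below by
$$\tfrac\omega2|X|^2-\gamma|g|^2-\gamma\sigma^2\kappa^2|\nabla^2u|^2.$$
With $E_i=q_i+\sigma k(\partial_id)^2+\frac\omega2X_i^2$, this yields
$$\Xi\ge\sum_i\Big((1-\sigma)E_i+(\sigma-\gamma\sigma^2\kappa^2)n_i+2\sigma pw_i(a_i-b_i)-\sigma g_i(a_i+b_i)-\gamma g_i^2\Big). \tag{6.5}$$

*Step 3: a lower bound for $E_i$.* We show that
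$$E_i\ge w_i^2-2g_i^2. \tag{6.6}$$
Let $m=1+k\lambda_j^2$. The formula for $g_i$ reads $ma_i=g_i-b_i-kd\,w_i$. Thus
$$q_i=2w_i^2+\frac2m\big(b_i^2+kd\,w_ib_i-g_ib_i\big)\ge2w_i^2+\frac{b_i^2+2kd\,w_ib_i}m-g_i^2. \tag{6.7}$$
There are three cases.

(a) Suppose $k\lambda_j^2\le\sigma/2$. Then $(a_i+b_i)^2=(g_i-k\lambda_j\partial_id)^2\le2g_i^2+\sigma k(\partial_id)^2$. Hence $E_i\ge n_i-2g_i^2$.

(b) Suppose $k^2d^2\le m$. Completing the square in (6.7) gives $q_i\ge w_i^2-g_i^2$.

(c) Otherwise $k\lambda_j^2>\sigma/2$ and $k^2\lambda_i^2\lambda_j^2>1+k\lambda_j^2$. The second inequality implies $k|d|>1$ and $k\lambda_i^2>1$. Consequently,
$$|d|\le d_*,\qquad\lambda_i^2\le2Ld_*^2/\sigma,\qquad\lambda_j^2\le Ld_*^2.$$
By (6.2), $z\le z_*$, so $\omega=\gamma/z$.

The number $\nu=k|\lambda_j|/m$ satisfies $\nu^2\le L$, $\nu|\lambda_j|\le1$, and $\nu|\lambda_i|\le L$. By (6.2) and the choice of $\gamma$, we get $\nu^2z\le\gamma/2$, that is, $\nu^2\le\omega/2$. Since $\lambda_ib_i=\lambda_jw_i-X_i$,
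$$\frac{2kd\,w_ib_i}m=\frac{2k\lambda_jw_i(\lambda_jw_i-X_i)}m\ge-2\nu|w_iX_i|\ge-w_i^2-\frac\omega2X_i^2.$$
Together with (6.7), this proves (6.6) in the last case.

Since $\sigma\le1/2$, (6.6) gives $(1-\sigma)E_i\ge\frac12w_i^2-2g_i^2$. Moreover,
$$|2\sigma pw_i(a_i-b_i)|\le\tfrac12w_i^2+4\sigma^2\kappa^2n_i,\qquad|\sigma g_i(a_i+b_i)|\le\tfrac12g_i^2+\sigma^2n_i.$$
After inserting these bounds in (6.5), the coefficient of $n_i$ is $\sigma-\sigma^2(1+(4+\gamma)\kappa^2)=\sigma/2$. This proves (6.4).

*Step 4: integration.* For $\alpha_1,\alpha_2\in C^1_c(\mathbb R^{2\times2})$ and smooth $u$,
$$\int_{\mathbb T^2}\Big(\alpha_1(F)Q+\nabla[\alpha_1(F)]\cdot X+\alpha_2(F)S+\nabla[\alpha_2(F)]\cdot Y\Big)=0.$$
The integrand is a quadratic form in $\nabla^2u$ whose coefficients are bounded continuous functions of $F$. The identity therefore extends to all $u\in H^2$.

Let $\chi_\ell(F)=\chi(F/\ell)$, where $0\le\chi\le1$ is smooth, compactly supported, and equal to $1$ on the unit ball. Choose $\alpha_1=\chi_\ell\theta$ and $\alpha_2=\sigma\chi_\ell\theta p$. Since $|Z|\le c|F||\nabla^2u|$,
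$$\Big|\int\chi_\ell(F)\,\theta\,\Xi\Big|=\Big|\int\nabla[\chi_\ell(F)]\cdot Z\Big|\le c\int_{\{|F|\ge\ell\}}|\nabla^2u|^2.$$
The right-hand side tends to zero as $\ell\to\infty$. By (6.4) and the bounds on $\theta$,
$$\frac\sigma2\int|\nabla^2u|^2\le(\gamma+3)(2z_*)^\gamma\int|g|^2.\qquad∎$$

*Proof of Theorem 1.2.* The stress $\mathrm DW(F)=\mu F+h'(\det F)\operatorname{cof}F$ has linear growth, and
$$\mathrm D^2W(F)[G,G]=\mu|G|^2+h''(\operatorname{cof}F:G)^2+2h'\det G\ge-\|h'\|_\infty|G|^2.$$
Lemma 6.1 gives (H1)–(H2).

For $s\ge0$ and $u\in\mathcal D$, we have $\mathrm D\phi_s(u)=-(\mu+s)g$, where $g$ is given by (6.1) with $h/(\mu+s)$ in place of $h$. By (1.5), these functions satisfy the assumptions of Proposition 6.2 with $\kappa$, $L$, $d_*$ independent of $s$. Thus (H3) holds with $\beta=\mu/C$, and Theorem 1.1 applies. ∎

If $F_0$ is diagonal, then $A$ and $\mathrm D\phi$ commute with the maps $u\mapsto Pu(P\,\cdot)$, where $P$ is a coordinate reflection. Assumptions (H1)–(H3) pass to the subspace of fields invariant under both maps. This gives the same conclusions on the square $(0,\pi)^2$ with sliding boundary conditions.

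**6.3. Failure of quasimonotonicity.** Recall that $\mathrm DW$ is *quasimonotone* if $\int\mathrm DW(F_0+\nabla u):\nabla u\ge0$ for all $F_0$ and all smooth periodic $u$.

**Proposition 6.3.** *Let $h$ satisfy (1.5) and let $F_0$ be such that $d_0=\det F_0\ne0$ and $h''(d_0)>0$. For all small $\mu>0$, quasimonotonicity fails at $F_0$, and $\phi$ is not λ-convex in $L^2$ for any $\lambda\in\mathbb R$.*

*Proof.* The map $y(x)=(x_1+\sin x_2,\ x_2+\sin(x_1+\sin x_2))$ is an area-preserving diffeomorphism of $\mathbb T^2$. The function $\vartheta=\operatorname{tr}\nabla y-2$ is not identically zero and has mean zero. Choose a smooth periodic field $w$ with $(\operatorname{div}w)\circ y=\vartheta$. Set $y_\alpha=y+\alpha\,w\circ y$ and $u=F_0(y_\alpha-x)$. Then $d=d_0(1+\alpha\vartheta)+O(\alpha^2)$ and
$$\operatorname{cof}F:\nabla u=d_0\big(2\det\nabla y_\alpha-\operatorname{tr}\nabla y_\alpha\big)=-d_0\vartheta+O(\alpha).$$
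Since $\int\operatorname{cof}F:\nabla u=0$, we obtain
$$\int h'(d)\operatorname{cof}F:\nabla u=-\alpha\,d_0^2\,h''(d_0)\int\vartheta^2+o(\alpha).$$
Fix a small $\alpha>0$ for which this is negative. Then $\int\mathrm DW(F_0+\nabla u):\nabla u<0$ for all small $\mu$.

Subtract the mean from $u$ and let $u_j(x)=u(jx)/j$. The value $\langle\mathrm D\phi(u_j)-\mathrm D\phi(0),u_j\rangle$ is negative and independent of $j$, while $u_j\to0$ in $L^2$. This excludes λ-convexity. ∎

**6.4. Membranes.** Let $F_1,F_2$ denote the columns of $F\in\mathbb R^{N\times2}$.

**Corollary 6.4.** *Let $N\ge3$, and let $h$ be even and satisfy (1.5). Then Theorem 1.2 holds for maps $\mathbb T^2\to\mathbb R^N$ and $W(F)=\frac\mu2|F|^2+h(|F_1\wedge F_2|)$.*

*Proof.* The function $\tilde h=h(|\cdot|)$ on bivectors is convex and $C^2$, with bounded first and second derivatives. Lemma 6.1 applies as before, so it suffices to extend Proposition 6.2.

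Put $M=F_1\wedge F_2$, $d=|M|$, and $p=\mathrm D\tilde h(M)$. Equation (6.1) becomes
$$(g-\Delta u)\cdot v=\partial_1p\cdot(v\wedge F_2)+\partial_2p\cdot(F_1\wedge v)\qquad\text{for }v\in\mathbb R^N.$$
Keep $X$, $Q$, $z$, $\theta$, and use the bivector-valued quantities
$$Y=(\partial_1M-\Delta u\wedge F_2,\ \partial_2M-F_1\wedge\Delta u),\qquad S=2\sum_j\partial_jF_1\wedge\partial_jF_2.$$
Again $\operatorname{div}Y=S$ for smooth $u$. Products with $p$ are now scalar products. Then (6.3) holds with $\nabla p\cdot\nabla M$ in place of $k|\nabla d|^2$.

At a given point, choose axes with $F_i=\lambda_ie_i$ and $\lambda_i\ge0$. Then $p=h'(d)\,e_1\wedge e_2$ and $\nabla p\cdot\nabla M\ge k|\nabla M^{12}|^2$. The quantities $X$, $p\cdot Y$, $p\cdot S$, $g_1$, $g_2$ involve only $u^1,u^2$. They are given by the formulas of Step 2, with $\nabla M^{12}$ in place of $\nabla d$.

Each further component $l\ge3$ adds a triple $(a_l,b_l,w_l)=(\partial_{11}u^l,\partial_{22}u^l,\partial_{12}u^l)$ to (6.5), with $E_l=q_l$ and without the term containing $p$. For this triple,
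$$g_l=(1+\ell\lambda_2^2)a_l+(1+\ell\lambda_1^2)b_l,$$
where $\ell=h'(d)/d\ge0$, understood as $h''(0)$ if $d=0$. Hence $4a_lb_l\le g_l^2$, so (6.6) holds for $l$ as well. The rest of the proof is unchanged. ∎
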